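\documentclass[reqno,12pt]{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Var}{\mathbf{Var}\,}

\begin{document}

\title[The optimal proportion of servers]{The Optimal Proportion of Servers in Critically Loaded $GI/GI/m/n$ Queueing Systems with Regularly Varying Service Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A queueing system has $N$ places, and its fixed service capacity is divided equally among $m$ of them. The other $n=N-m$ are waiting places. We ask which $m$ minimizes the loss probability when the load is equal, or sufficiently close, to 1. Interarrival times are assumed to have finite variance. If the service requirement has finite mean and a regularly varying tail of index $-\alpha$, $1\le\alpha<2$, then the optimal proportion $m/N$ tends to $2-\alpha$ as $N$ increases to infinity. If it has finite variance, and the system is not purely deterministic, the proportion tends to 0. The proof rests on an exact asymptotic formula. For load 1, a tail asymptotic to $cx^{-\alpha}$ with $1<\alpha<2$, and $n^{\alpha-1}\ll m\ll n^2$, the loss probability is asymptotic to a constant multiple of $(m^{2-\alpha}n^{\alpha-1})^{-1/(3-\alpha)}$.
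\end{abstract}
\maketitle

\section{\bf Introduction}

\noindent A queueing system of finite capacity can be built in many ways from the same resources. At one extreme is Erlang's loss system, where every place is a server. At the other, one server receives the whole service capacity and the remaining places form a waiting room. Between them lie the systems with $m$ servers of speed $1/m$ and $n$ waiting places.

Abramov \cite{Ab} compared these systems for exponential service times. He showed that if $m$ is fixed, $n\to\infty$, and the load $\varrho$ satisfies $(1-\varrho)n\to C\ge0$, then, under moment conditions, the main term of the loss probability does not depend on $m$. This suggests that near the critical load a place is useful only as a waiting place. The present paper examines that conclusion when $m$ may be comparable with $n$ and service is not exponential. \emph{If the total number $N=m+n$ of places is given, what proportion of them should be servers?}

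We consider the following $GI/GI/m/n$ queue, with $m\ge1$ and $n\ge0$. Let $U$ and $S$ be positive random variables with mean 1 and variances $c_a^2<\infty$ and $c_s^2\le\infty$, where $c_a^2+c_s^2>0$. Their laws are fixed throughout. Arrivals form a stationary renewal process with spacings distributed as $U/\varrho$. The $i$th admitted customer has service time $mS_i$, where the requirements $S_i$ are independent copies of $S$, independent of the arrivals. Thus the load is $\varrho$ for every $m$. Service is in order of arrival, and a departure precedes a simultaneous arrival. The system is empty at time 0. With $L(0,t]$ the number of losses in $(0,t]$, put
\[
p_{m,n}=\limsup_{t\to\infty}\frac{\E L(0,t]}{\varrho t}.
\]
For an ergodic queue this is the stationary loss probability.

The answer is simplest when $\varrho=1$ and $\PP\{S>x\}\sim cx^{-\alpha}$, $1<\alpha<2$. We prove that
\begin{equation}\label{power}
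p_{m,n}\sim\mathrm{const}\cdot\big(m^{2-\alpha}n^{\alpha-1}\big)^{-1/(3-\alpha)}
\quad\text{as } n\to\infty,\quad n^{\alpha-1}\ll m\ll n^2,
\end{equation}
and that the best of all choices $1\le m\le N$ satisfies
\[
m/N\to2-\alpha .
\]
The limit depends neither on the arrival law nor on any feature of the service law other than $\alpha$. The minimal loss probability has order $N^{-1/(3-\alpha)}$, whereas for the two extreme designs
\begin{equation}\label{extremes}
p_{1,N-1}\ge N^{-(\alpha-1)-o(1)},\qquad p_{N,0}\ge N^{-1/2-o(1)}.
\end{equation}
Both are worse than the optimum by a power of $N$. For $\alpha=3/2$, for instance, half of the places should be servers, and this gives the order $N^{-2/3}$, against at least $N^{-1/2-o(1)}$ at either extreme.

The choice between one fast server and several slow ones goes back at least to Stidham \cite{St}. Slow servers are known to reduce delays when requirements are highly variable. Psounis et al.\ \cite{Ps} and Wierman et al.\ \cite{Wi} study their best number, for an unlimited waiting room, by approximations and numerical methods. Foss and Korshunov \cite{FK} study large delays for a fixed number of servers. For finite waiting rooms and many servers, Whitt \cite{W4}, \cite{W5} gives a diffusion approximation and, for a special class of service laws, limit theorems in which $n$ has order $\sqrt m$. The closest rigorous work on heavy tails that we know is by Li and Goldberg \cite{LG}. For an unlimited waiting room and $1-\varrho$ of order $m^{-1/2}$, they prove tightness of the scaled queue length and bound the logarithmic tail of its limits. Their bound is shown to be sharp for Poisson arrivals. These results do not give the loss probability in the range \eqref{power}, and we have not seen the optimal division of a finite number of places determined before.

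Our approach is to enclose the loss probability between the truncated variations (see Ghomrasni and \L ochowski \cite{GL}) of two processes with the same Gaussian limit.

\smallskip
$\bullet$ For the upper bound the servers are kept busy with fictitious customers. This is the device of Gamarnik and Goldberg \cite{GG}, combined with a comparison of the kind introduced by Sonderman \cite{So}. It leads to a superposition of renewal processes. Convergence of such superpositions to fractional Brownian motion, under a growth condition like $m\gg n^{\alpha-1}$, is known from traffic modelling (Mikosch et al.\ \cite{Mi}, Gaigalas and Kaj \cite{GK}). We need convergence of the expected truncated variation as well.

\smallskip
$\bullet$ For the lower bound we regard the customers entering service as the input of an infinite-server system, as in Reed \cite{Re}. We then average the balance equation of the waiting room with respect to the equilibrium service distribution. The result is the balance equation of a single buffer of size $n$. This step gives a matching bound for renewal arrivals without any knowledge of the stationary residual service times.

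\smallskip
Section 2 explains the answer heuristically, and Section 3 states the two theorems. Section 4 collects properties of the truncated variation, and Section 5 derives the two inequalities. Sections 6 and 7 prove Theorem \ref{t1}, and Section 8 proves Theorem \ref{t2}. Section 9 tabulates the cost of a wrong proportion. The Appendix recalls the classical results that we use.

\section{\bf Heuristic arguments}

\noindent Let $\varrho=1$ and $\PP\{S>x\}\sim cx^{-\alpha}$, $1<\alpha<2$. During $r$ mean service times, the number of customers served by one permanently busy server has variance of order $r^{3-\alpha}$. The queue can therefore cross the waiting room when $mr^{3-\alpha}\approx n^2$. A crossing takes about $mr$ arrivals and causes losses of order $n$. Hence $p_{m,n}\approx n/(mr)$, which is \eqref{power}. This use of self-similarity is familiar from the storage model of Norros \cite{No}.

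The argument requires $r\gg1$, and also $r\ll n$, so that no single server matters. These are the two restrictions on $m$ in \eqref{power}. The product $m^{2-\alpha}n^{\alpha-1}$ is largest, for given $m+n$, when $m/(m+n)=2-\alpha$. For $\alpha=2$ the exponent of $m$ vanishes, in agreement with the independence found in \cite{Ab}.

\section{\bf Formulation of the main results}

\noindent Throughout, $S$ satisfies the following condition for some $\alpha\in[1,2]$.

\smallskip\noindent
\textbf{Condition $(S_\alpha)$.} If $\alpha<2$, then $\PP\{S>x\}$ is regularly varying with index $-\alpha$. If $\alpha=2$, then $\E[S^2;S\le x]$ is slowly varying.

\smallskip
Every law with finite variance satisfies $(S_2)$. Put $H=(3-\alpha)/2$ and
\[
W(x)=2\int_0^x(x-y)\,\E(S-y)^+\,dy,\qquad
V(x)=\begin{cases}W(x),&c_s^2=\infty,\\ (c_a^2+c_s^2)x,&c_s^2<\infty.\end{cases}
\]
The function $W$ is convex, and $W(x)=o(x^2)$. Its derivative $W'(x)=\E[S^2-((S-x)^+)^2]$ is concave and increases to $\E S^2$. In particular,
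\begin{equation}\label{W}
\E\min(S,x)^2\le W'(x)\le2W(x)/x .
\end{equation}
By Karamata's theorem $W$ and $V$ are regularly varying with index $2H$. (For $\alpha=2$ one uses $x\E[S;S>x]=o(\E[S^2;S\le x])$; see \cite{Fe}, Sections VIII.9 and XVII.5.) For $n\ge1$ define $r$ and $q_{m,n}$ by
\[
mV(r)=n^2,\qquad q_{m,n}=\frac n{mr}.
\]

For $b\ge0$, the upward truncated variation of a function $x$ on a set $I\subset\mathbb R$ is
\[
\Phi_b(x;I)=\sup\sum_i[x(t_i)-x(s_i)-b],
\]
where the supremum is over finite, possibly empty, systems $s_1<t_1\le s_2<t_2\le\cdots$ in $I$. Let $B_H$ be fractional Brownian motion with $\Var B_H(v)=v^{2H}$. For $H=1$ this means $B_1(v)=vB_1(1)$. Put $Z_\beta(v)=B_H(v)-\beta v$ and
\begin{equation}\label{Lambda}
\Lambda_H(\beta)=\lim_{K\to\infty}\frac1K\,\E\Phi_1(Z_\beta;[0,K]).
\end{equation}
This is the overflow rate of a unit buffer with net input $Z_\beta$ (see \cite{GL}, and Picard \cite{Pi} for $\beta=0$). Lemma \ref{lLambda} shows that the limit exists and is finite and positive.

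\begin{thm}\label{t1}
Let $m$, $n$ and $\varrho$ vary so that
\[
n\to\infty,\qquad m=o(n^2),\qquad (1-\varrho)/q_{m,n}\to\beta\in\mathbb R .
\]
Assume that $mV(n)/n^2\to\infty$ if $c_s^2=\infty$, and that $\liminf m/n>0$ if $c_s^2<\infty$. Then
\begin{equation}\label{main}
p_{m,n}=\Lambda_H(\beta)\,q_{m,n}\,[1+o(1)].
\end{equation}
\end{thm}

If $\PP\{S>x\}\sim cx^{-\alpha}$ with $1<\alpha<2$, then $V(x)\sim dx^{3-\alpha}$ and
\begin{equation}\label{pareto}
q_{m,n}\sim\Big(\frac d{m^{2-\alpha}n^{\alpha-1}}\Big)^{1/(3-\alpha)},\qquad
d=\frac{2c}{(\alpha-1)(2-\alpha)(3-\alpha)} .
\end{equation}
This gives \eqref{power}. If $c_s^2<\infty$, then $q_{m,n}=(c_a^2+c_s^2)/n$. The Brownian overflow rate is $\Lambda_{1/2}(\beta)=\beta/(e^{2\beta}-1)$, so \eqref{main} takes the form obtained in \cite{Ab} for exponential service and fixed $m$.

In the second theorem a server may cost $\kappa$ times as much as a waiting place. The question of Section 1 is the case $\kappa=1$. Put $e_N=1/V^{-1}(N)$. This sequence is regularly varying with index $-1/(3-\alpha)$.

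\begin{thm}\label{t2}
Fix $\kappa>0$, and let $\varrho=\varrho(N)$ satisfy $1-\varrho=O(e_N)$. Let $p^*_N$ be the minimum of $p_{m,\lfloor N-\kappa m\rfloor}$ over $1\le m\le N/\kappa$, and let $m_N$ be any minimizer. Then
\begin{equation}\label{split}
\lim_{N\to\infty}\frac{\kappa m_N}N=2-\alpha .
\end{equation}
If, moreover, $\alpha<2$ and $(1-\varrho)/e_N\to\beta$, then
\begin{equation}\label{value}
\lim_{N\to\infty}\frac{p_N^*}{e_N}=s_*\Lambda_H\Big(\frac\beta{s_*}\Big),\qquad
s_*=\Big[\frac{\kappa^{2-\alpha}}{(2-\alpha)^{2-\alpha}(\alpha-1)^{\alpha-1}}\Big]^{1/(3-\alpha)},
\end{equation}
where $0^0=1$.
\end{thm}

We know no closed form of $\Lambda_H$ for $1/2<H<1$, but \eqref{split} does not involve it. The same proportion is optimal throughout the window $1-\varrho=O(e_N)$. Loads outside this window are not treated.

\section{\bf Properties of the truncated variation}

\noindent The functional $\Phi_b$ is nonincreasing and convex in $b$. It vanishes on functions whose oscillation is at most $b$, and $\Phi_0$ is the positive variation. From the definition,
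\begin{gather}
\Phi_{b+b'}(x+y;I)\le\Phi_b(x;I)+\Phi_{b'}(y;I),\label{sub}\\
0\le\Phi_b(x;[s,t'])-\Phi_b(x;[s,t])-\Phi_b(x;[t,t'])\le b\quad(s<t<t'),\label{add}\\
\big|\Phi_b(x;[s,t])-\Phi_b(-x;[s,t])-x(t)+x(s)\big|\le b.\label{sym}
\end{gather}
For \eqref{add} one splits the interval containing $t$. For \eqref{sym} one passes to the complementary intervals. By \eqref{sub}, if $l$ and $y$ are nondecreasing and $z$ has oscillation at most $b$, then
\begin{equation}\label{buffer}
\Phi_b(z+l-y;[s,t])\le l(t)-l(s).
\end{equation}

Suppose that $x$ vanishes at the points $s_0<\dots<s_j$, and that on $[s_{i-1},s_i)$ it is monotone with $|x|\le a_i$. Write $x$ as its truncation to $[-b,b]$ plus a remainder. Then \eqref{sub} gives
\begin{equation}\label{teeth}
\Phi_{2b}(x;[s_0,s_j])\le\sum_i(a_i-b)^+ .
\end{equation}

In the sequel $K$ is a positive integer, $\Phi_b(x)$ means $\Phi_b(x;[0,K])$, and
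\[
x^{(k)}(v)=x(2^{-k}\lfloor2^kv\rfloor),\qquad \delta_k=2\sum_{j>k}2^{-j/6}.
\]

\begin{lem}\label{lchain}
Let $X$ have stationary increments, with $X(0)=0$ and $\E X(2^{-j})^4\le C_02^{-2j}$ for $k<j\le k'$. Then
\[
\E\Phi_{\delta_k}(X^{(k')}-X^{(k)})\le2C_0K2^{-k/2}.
\]
\end{lem}

\begin{proof}
Apply \eqref{teeth} to $X^{(j)}-X^{(j-1)}$ with $b=2^{-j/6}$. There are $K2^{j-1}$ cells, and each $a_i$ is distributed as $|X(2^{-j})|$. Since $(a-b)^+\le a^4/b^3$, the mean of the right side is at most $\frac12C_0K2^{-j/2}$. Now sum over $j$, using \eqref{sub}.
\end{proof}

\begin{lem}\label{lLambda}
The function $b\mapsto\E\Phi_b(Z_\beta)$ is finite and continuous for $b>0$. The limit \eqref{Lambda} exists and belongs to $(0,\infty)$. For every $\beta$, the function $s\mapsto s\Lambda_H(\beta/s)$ is continuous and strictly increasing on $(0,\infty)$, and it tends to infinity with $s$.
\end{lem}

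\begin{proof}
Since $H\ge1/2$, Lemma \ref{lchain} applies to $Z_\beta$ for all $k<k'$. Choose $k$ with $\delta_k\le b/3$. By continuity of the paths, $\Phi_{b/3}(Z_\beta-Z_\beta^{(k')})=0$ for all large $k'$. So \eqref{sub} and Fatou's lemma give $\E\Phi_b(Z_\beta)<\infty$. Continuity in $b$ follows from convexity.

By \eqref{add}, the mean in \eqref{Lambda} is superadditive in $K$, and it becomes subadditive when 1 is added. Hence the limit exists, is finite, and is at least $\E(Z_\beta(1)-1)^+>0$.

By \eqref{sub} with $b'=0$, the function $\Lambda_H$ is nonincreasing and Lipschitz. By \eqref{sym} and the symmetry of $B_H$, we have $\Lambda_H(-\beta)=\Lambda_H(\beta)+\beta$. Therefore
\[
s\Lambda_H(\beta/s)=\max(-\beta,0)+s\Lambda_H(|\beta|/s).
\]
The factor $\Lambda_H(|\beta|/s)$ is positive and nondecreasing in $s$, which proves the last statement.
\end{proof}

\section{\bf Derivation of two inequalities for the loss probability}

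\noindent Let $A(I)$ be the number of arrivals in an interval $I$, and write $A(t)=A(0,t]$. Let $\tau_i$ be the time at which the $i$th admitted customer begins service. Let $R_1,\dots,R_m$ be stationary renewal counting processes with spacings distributed as $S$, independent of each other and of $A$. Put $R(t)=\sum_jR_j(t/m)$. We assume $\varrho\le3/2$. The letter $C$ denotes constants that do not depend on $m$, $n$, $\varrho$.

\begin{lem}\label{lren}
As $x\to\infty$, $\Var R_1(x)=W(x)[1+o(1)]-x$. For all $x>0$,
\[
\Var R_1(x)\le C[x+W(x)],\qquad \E(R_1(x)-x)^4\le C(1+x^2)[x+W(x)].
\]
Also $\Var A(I)\le C|I|$, where $|I|$ is the length of $I$.
\end{lem}

\begin{proof}
The renewal function satisfies $|\Gamma(y)-y|\le\varepsilon y+C_\varepsilon$ for every $\varepsilon>0$. Theorem A1 of the Appendix therefore gives
\[
|\Var R_1(x)+x-W(x)|\le\varepsilon W(x)+C_\varepsilon W'(x).
\]
The two statements on $\Var R_1$ follow from \eqref{W} and $W'(x)\le2x$. The same bound with $U$ in place of $S$ gives the statement on $A$, since $\E U^2<\infty$.

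For $x\le1$ we have $\PP\{R_1(x)\ge1\}\le x$. Renewal at the first point then gives $\E R_1(x)^4\le Cx$. For $x\ge1$,
\[
\E(R_1(x)-x)^4\le x^2\Var R_1(x)+\E[R_1(x)^4;R_1(x)>2x].
\]
The last term is at most $\sum_j(j+1)^4\PP\{S_1+\dots+S_j\le(j+1)/2\}$. This sum is finite by Chernoff's bound for positive variables.
\end{proof}

\begin{lem}\label{lup}
The probability $p_{m,n}$ is nonincreasing in $n$. For $n\ge1$ and $t>0$,
\begin{equation}\label{upper}
\varrho\,p_{m,n}\le\frac{\E\Phi_n(A-R;[0,t])+n}t .
\end{equation}
\end{lem}

\begin{proof}
Consider a modified system with the same arrivals and $n$ waiting places, initially empty. Server $j$ can take a customer only at an epoch of $R_j(\cdot/m)$, and keeps that customer until its next epoch. An epoch at which nobody waits is \emph{wasted}. Almost surely, no two of the processes have a common epoch. Whether an epoch is used is decided before the next spacing of that server is revealed. Hence the successive customers taken have independent service times distributed as $mS$, independent of $A$. Give the same service times to the successive admitted customers of the original system.

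Let $a_i$ be the $i$th admission time, and mark the modified system by a star. We show by induction that $a_i\le a_i^*$ and $\tau_i\le\tau_i^*$. Suppose this holds for the first $i-1$ customers. Then each of them leaves the original system no later than the modified one. At the arrival time $a_i^*>a_{i-1}$, at most $m+n-1$ of them remain in the modified system, and hence in the original one. Thus $a_i\le a_i^*$. At time $\tau_i^*\ge\max(a_i,\tau_{i-1})$, at most $m-1$ of them remain, so $\tau_i\le\tau_i^*$.

It follows that $L(0,t]\le L^*(0,t]$. The same induction, with the starred system replaced by the original system with fewer waiting places, proves the monotonicity in $n$.

Divide the losses of the modified system in $(0,t]$ into maximal runs not interrupted by a wasted epoch. To each run attach the interval from the preceding wasted epoch (or from 0) to its last loss. These intervals do not overlap. On each of them the queue goes from 0 to $n$, so the increment of $A-R$ equals $n$ plus the number of losses in the run. Hence $L^*(0,t]\le\Phi_n(A-R;[0,t])$. Now \eqref{add} and stationarity give \eqref{upper}.
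\end{proof}

For the second inequality extend $A$ to a stationary process on the whole line, and count all arrivals up to time 0 as lost. Let $Q(t)\in[0,n]$ be the number of waiting customers, and let $J(I)$ be the number of $\tau_i$ in $I$. Then
\begin{equation}\label{balance}
A(s,t]=J(s,t]+L(s,t]+Q(t)-Q(s).
\end{equation}
Let $G$ be the probability distribution with density $\PP\{S>y\}$, $y>0$. For a bounded interval $I$ put
\begin{gather*}
g_I(x,\tau)=\frac1m\big|I\cap[\tau,\tau+mx]\big|,\\
\gamma_I(\tau)=\E g_I(S,\tau)=\int\mathbf 1\{\tau+my\in I\}\,dG(y).
\end{gather*}
Thus $g_I(x,\tau)$ is the work done during $I$ on a requirement $x$ begun at time $\tau$. Note that $0\le\gamma_I\le1$ and $\int\gamma_I(\tau)\,d\tau=|I|$. Define
\[
\bar A(I)=\int\gamma_I\,dA=\int A(I-my)\,dG(y),
\]
and define $\bar J$ and $\bar L$ in the same way. Finally, put
\[
M(I)=\sum_i[g_I(S_i,\tau_i)-\gamma_I(\tau_i)],\qquad \zeta(I)=\bar A(I)-|I|+M(I).
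\]

We observe the system from a time $u$ that is uniformly distributed on $[0,\ell]$ and independent of everything else. Let $\mathcal F_i$ be generated by $u$, $A$ and $S_1,\dots,S_i$. Since $\tau_i$ is $\mathcal F_{i-1}$-measurable, the terms of $M(u+I)$ are martingale differences.

\begin{lem}\label{llow}
For every $t>0$,
\begin{equation}\label{lower}
\limsup_{\ell\to\infty}\E\Phi_n\big(\zeta(u,u+\cdot\,];[0,t]\big)\le\varrho\,p_{m,n}\,t .
\end{equation}
For every nonnegative, bounded, integrable and unimodal function $f$,
\begin{multline}\label{lln}
\limsup_{\ell\to\infty}\E\Big|\sum_if(\tau_i-u)-\varrho\|f\|_1\Big|\\
\le\varrho\,p_{m,n}\|f\|_1+n\|f\|_\infty+C\sqrt{\|f\|_1\|f\|_\infty}.
\end{multline}
\end{lem}

\begin{proof}
For integrable $f\ge0$,
\[
\E\int f(\tau-u)\,L(d\tau)=\int f(s)\,\frac{\E L(s,s+\ell]}\ell\,ds .
\]
The fraction is at most $\varrho$, and its upper limit is $\varrho p_{m,n}$ for each $s$. Hence
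\begin{equation}\label{rate}
\limsup_{\ell\to\infty}\E\int f(\tau-u)\,L(d\tau)\le\varrho\,p_{m,n}\|f\|_1 .
\end{equation}

The unused capacity $Y(I)=|I|-\sum_ig_I(S_i,\tau_i)$ is a nonnegative measure, and $\zeta=\bar A-\bar J-Y$. Shift \eqref{balance} by $-my$ and integrate with respect to $G$. This gives
\[
\zeta(s,t]=\bar Q(t)-\bar Q(s)+\bar L(s,t]-Y(s,t],
\]
where $\bar Q(t)=\int Q(t-my)\,dG(y)$ belongs to $[0,n]$. By \eqref{buffer}, the truncated variation in \eqref{lower} is at most $\bar L(u,u+t]$. So \eqref{lower} follows from \eqref{rate} with $f=\gamma_{(0,t]}$.

For \eqref{lln} use $dJ=dA-dL-dQ$. The contribution of $L$ is bounded by \eqref{rate}. The sets $I_y=\{f>y\}$, $0<y<\|f\|_\infty$, are intervals, and $f=\int\mathbf 1_{I_y}\,dy$. Hence $Q$ contributes at most $n\|f\|_\infty$. By Lemma \ref{lren}, the centered arrival process contributes at most $C\int|I_y|^{1/2}dy\le C\sqrt{\|f\|_1\|f\|_\infty}$.
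\end{proof}

\section{\bf The proof of the upper bound in (\ref{main})}

\noindent Write $T=mr$ and $q=q_{m,n}=n/T$. Let $\eta=c_a^2/(c_a^2+c_s^2)$, so that $\eta=0$ unless $H=1/2$. The assumptions of Theorem \ref{t1} say that $r\to\infty$ and $r=O(n)$, with $r=o(n)$ if $c_s^2=\infty$. Hence $q=(V(r)/r^2)(r/n)\to0$ and $\varrho\to1$. From the definition of $V$, for fixed $v>0$,
\begin{equation}\label{scales}
\begin{gathered}
T+mW(r)=O(n^2),\qquad c_a^2T/n^2\to\eta,\\
m[W(vr)-vr]/n^2\to(1-\eta)v^{2H}.
\end{gathered}
\end{equation}
Put
\[
X_A(v)=\frac{A(vT)-\varrho vT}n,\qquad X_R(v)=\frac{vT-R(vT)}n ,
\]
\[
X(v)=\frac{A(vT)-R(vT)}n=X_A(v)+X_R(v)-\frac{1-\varrho}q\,v .
\]

\emph{Finite-dimensional distributions.} By Theorem A1, $X_A$ converges weakly on $[0,K]$ to $\sqrt\eta\,B_{1/2}$. The process $X_R$ is a sum of $m$ independent, identically distributed processes with stationary increments. By Lemma \ref{lren} and \eqref{scales}, its covariances converge to those of $\sqrt{1-\eta}\,B_H$.

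If $r=o(n)$, Lyapunov's condition holds, because
\[
mn^{-4}\E(R_1(vr)-vr)^4=O(r^2/n^2).
\]
If $c_s^2<\infty$, the variables $(R_1(x)-x)^2/x$ converge in law, and their means converge to the mean of the limit. So they are uniformly integrable as $x\to\infty$. Lindeberg's condition follows, since $mr=O(n^2)$ and $n^2/r\to\infty$. In both cases the finite-dimensional distributions of $X$ converge to those of $Z_\beta$, with bounded second moments.

Now fix $\delta\in(0,1/9)$, and take $k$ so large that $\delta_k\le\delta$ and $(|\beta|+1)2^{-k}\le\delta$.

\smallskip
\emph{Discretization of $X_R$.} For $n^{-2}\le h\le1$ we have $W(hr)\le hW(r)$. So Lemma \ref{lren}, \eqref{scales} and $r=O(n)$ give
\begin{equation}\label{fourth}
\E X_R(h)^4\le Ch^2+Ch\,\frac{1+h^2r^2}{n^2}\le Ch^2 .
\end{equation}
Choose $k'$ such that $h=2^{-k'}\in(\delta q/2,\delta q]$. For large $n$ we have $k'>k$ and, since $T=O(n^2)$, also $h\ge n^{-2}$. Thus Lemma \ref{lchain} applies to $X_R^{(k')}-X_R^{(k)}$.

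The remainder $X_R-X_R^{(k')}$ is the sum of two functions. The first comes from the term $vT/n$, and its values lie in $[0,\delta]$. The second comes from $-R(vT)/n$. It has the form required in \eqref{teeth}, with $a_i$ equal to $\delta$ plus the absolute increment of $X_R$ over the cell. Using \eqref{teeth} with $b=2\delta$, and then \eqref{fourth}, we get
\[
\E\Phi_{5\delta}(X_R-X_R^{(k')})\le\frac Kh\cdot\frac{Ch^2}{\delta^3}\to0 .
\]
Consequently
\begin{equation}\label{discR}
\limsup\E\Phi_{6\delta}(X_R-X_R^{(k)})\le CK2^{-k/2}.
\end{equation}

\emph{Discretization of $X_A$.} We first show that the variables $\Phi_\delta(\pm X_A)$ are uniformly integrable. Let $t_1<t_2<\cdots$ be the positive arrival times. Put $z_i=1-\varrho(t_{i+1}-t_i)$, $\nu=\lceil2KT\rceil$ and $b=\delta n-1$. Let $\Psi$ be the value of $\Phi_b$ on the random walk $z_1+\dots+z_j$, $0\le j\le\nu$.

The linear interpolation of $A(t)-\varrho t$ between the times $0,t_1,t_2,\dots$ exceeds that function by an amount in $[0,1]$. Linear interpolation of a sequence does not change $\Phi_b$. So, by \eqref{sub},
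\[
n\Phi_\delta(X_A)\le\Psi+|1-\varrho t_1|+\sum_{\nu<i\le A(KT)}|z_i| .
\]
The second term has bounded mean, because $\E U^2<\infty$. The event $\{i\le A(KT)\}$ is independent of $z_i$, so the third term has mean $\E|z_1|\,\E(A(KT)-\nu)^+$. This is bounded, because $\Var A(KT)=O(T)$ and $\nu-\E A(KT)\ge KT/2$.

To estimate $\Psi$, put $\xi_0=0$ and
\[
\xi_j=\min\{b,(\xi_{j-1}+z_j)^+\},\qquad l_j=(\xi_{j-1}+z_j-b)^+ .
\]
Then $\Psi\le l_1+\dots+l_\nu$ by \eqref{buffer}, and $(\xi_{j-1}+z_j)^2\ge\xi_j^2+2bl_j$. Taking expectations and summing gives $\E\Psi\le\nu c_a^2/(2b)=O(n)$. Also $\Psi$ is 1-Lipschitz in each $z_j$, so $\Var\Psi\le\nu c_a^2=O(n^2)$ by Theorem A3. Thus $\Psi/n$ is bounded in $L^2$, and $\Phi_\delta(X_A)$ is uniformly integrable. The same argument applies to $-X_A$.

Now
\[
\Phi_{2\delta}(X_A-X_A^{(k)})\le[\Phi_\delta(X_A)+\Phi_\delta(-X_A)]\,\mathbf 1\Big\{\sup_{[0,K]}|X_A-X_A^{(k)}|>\delta\Big\}.
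\]
Since the weak limit of $X_A$ is continuous,
\begin{equation}\label{discA}
\lim_{k\to\infty}\limsup\E\Phi_{2\delta}(X_A-X_A^{(k)})=0 .
\end{equation}

\emph{Conclusion.} For large $n$, the discretization error of the linear term of $X$ has oscillation at most $\delta$. By \eqref{sub},
\[
\Phi_1(X)\le\Phi_{1-9\delta}(X^{(k)})+\Phi_{6\delta}(X_R-X_R^{(k)})+\Phi_{2\delta}(X_A-X_A^{(k)}).
\]
The first term on the right is a Lipschitz function of finitely many values of $X$. Its mean therefore tends to $\E\Phi_{1-9\delta}(Z_\beta^{(k)})\le\E\Phi_{1-9\delta}(Z_\beta)$. Let $k\to\infty$, using \eqref{discR} and \eqref{discA}, and then let $\delta\to0$, using Lemma \ref{lLambda}. We obtain $\limsup\E\Phi_1(X)\le\E\Phi_1(Z_\beta)$. Now \eqref{upper} with $t=KT$ gives
\[
\limsup\frac{p_{m,n}}q\le\frac{\E\Phi_1(Z_\beta;[0,K])+1}K .
\]
As $K\to\infty$, the right side tends to $\Lambda_H(\beta)$.

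\section{\bf The proof of the lower bound in (\ref{main})}

\noindent We keep the notation of Section 6, which shows in particular that $p_{m,n}\to0$. Fix a finite set $D\subset[0,K]$ containing 0. For each system we shall use \eqref{lower} once and \eqref{lln} for finitely many functions. Choose $\ell$ so large that all these inequalities hold, without the upper limit, up to an additive error 1. We claim that
\begin{equation}\label{fdd}
\big(n^{-1}\zeta(u,u+vT]\big)_{v\in D}\ \Longrightarrow\ \big(Z_\beta(v)\big)_{v\in D}.
\end{equation}

Let $I=(vT,v'T]$, where $v<v'$ belong to $D$, and put $x=(v'-v)r$, so that $|I|=mx$. By Lemma \ref{lren} and dominated convergence,
\[
\E|\bar A(u+I)-A(u+I)|\le C\sqrt T\int\min(y/r,K)^{1/2}\,dG(y)=o(n).
\]
Therefore the part $\bar A(\cdot)-|\cdot|$ of $\zeta$ contributes $\sqrt\eta\,B_{1/2}(v)-\beta v$ to the limit in \eqref{fdd}. This part is $\mathcal F_0$-measurable.

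The sum of the conditional variances of the terms of $M(u+I)$ is $\sum_i(f_1-f_2)(\tau_i-u)$, where
\[
f_1(\tau)=\E\big[g_I(S,\tau)^2\big],\qquad f_2(\tau)=\gamma_I(\tau)^2 .
\]
For every $S$, the function $g_I(S,\cdot)$ is nondecreasing up to the left end of $I$ and nondecreasing after it. So $f_1$ and $f_2$ are unimodal. By Fubini's theorem,
\begin{align*}
\|f_1\|_1&=m\int_0^x\!\!\int_0^x\E(S-|y-y'|)^+\,dy\,dy'=mW(x),\\
\|f_2\|_1&=m\iint(x-|y-y'|)^+\,dG(y)\,dG(y')=mx[1+o(1)].
\end{align*}
Moreover $\|f_1\|_\infty\le2W(x)/x$ by \eqref{W}, and $\|f_2\|_\infty\le1$. For both functions, then, $\|f\|_1=O(n^2)$ and $\|f\|_\infty=O(n^2/T)$. Since $p_{m,n}\to0$ and $n/T\to0$, the right side of \eqref{lln} is $o(n^2)$. By \eqref{scales},
\[
n^{-2}\sum_i(f_1-f_2)(\tau_i-u)\to(1-\eta)(v'-v)^{2H}\quad\text{in }L^1 .
\]
As $g_I$ is additive in $I$, polarization shows that the summed conditional covariances of the vector $(n^{-1}M(u,u+vT])_{v\in D}$ converge to the covariances of $\sqrt{1-\eta}\,B_H$.

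We check Lindeberg's condition for each coordinate. The terms of $M(u+I)$ are bounded by $Kr$, so the condition holds if $r=o(n)$. Otherwise $\E S^2<\infty$. For fixed $\varepsilon>0$ and large $n$, the inequality $|g_I-\gamma_I|>\varepsilon n$ implies that $S>\sqrt n$ and $(g_I-\gamma_I)^2\le Sg_I$. So the conditional Lindeberg sum is at most $n^{-2}\sum_if_3(\tau_i-u)$, where
\[
f_3(\tau)=\E[Sg_I(S,\tau);S>\sqrt n].
\]
This function is unimodal, $\|f_3\|_\infty\le\E S^2$, and $\|f_3\|_1=|I|\,\E[S^2;S>\sqrt n]=o(n^2)$. By \eqref{lln} the Lindeberg sum tends to 0.

By Theorem A2, the martingale part converges in law to $\sqrt{1-\eta}\,B_H$ on $D$. The hypotheses of that theorem remain true after conditioning on events of $\mathcal F_0$ whose probabilities are bounded away from 0. The two parts of $\zeta$ are therefore asymptotically independent, and \eqref{fdd} follows.

Now \eqref{lower} with $t=KT$, together with \eqref{fdd} and Fatou's lemma, gives
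\[
\liminf\frac{p_{m,n}}q\ge\frac{\E\Phi_1(Z_\beta;D)}K .
\]
Let $D$ increase to the set of dyadic points of $[0,K]$, and then let $K\to\infty$. By continuity of $Z_\beta$ and monotone convergence, the right side tends to $\Lambda_H(\beta)$. This completes the proof of Theorem \ref{t1}.

\section{\bf The proof of Theorem \ref{t2}}

\noindent Theorem \ref{t1} does not cover very small $m$. The next lemma shows that in this range single long services cause too many losses.

\begin{lem}\label{lfew}
Let $\alpha<2$ and $\alpha-1<\theta<1$. If $n\to\infty$, $m\le n^\theta$ and $1-\varrho=o(n^{-\theta})$, then $\liminf n^\theta p_{m,n}>0$.
\end{lem}

\begin{proof}
Suppose that $p_{m,n}=o(n^{-\theta})$ along a subsequence. Put $t=20n^{1+\theta}$ and $I=(u,u+t]$, and choose $\ell$ large as in Section 7. By \eqref{lower}, $\E\zeta(I)^+\le n+o(n)$. Also
\[
\E|\bar A(I)-t|\le|1-\varrho|t+C\sqrt t=o(n).
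\]
Hence $\E M(I)^+\le n+o(n)$. Since $\E M(I)=0$, we get $\E|M(I)|\le2n+o(n)$. If some term of $M(I)$ exceeds $8n$, then some partial sum exceeds $4n$ in absolute value. By Doob's inequality, this has probability at most $1/2+o(1)$.

On the other hand, apply \eqref{lln} to the indicator of $(0,t/2]$. With probability tending to 1, at least $t/4$ services begin in the first half of $I$. Since $\tau_i$ is $\mathcal F_{i-1}$-measurable, the successive requirements begun after $u$ are independent copies of $S$. As $1+\theta>\alpha$, we have $t\,\PP\{S>8n+1\}\to\infty$. So, with probability tending to 1, some $S_i>8n+1$ is begun in the first half of $I$. Its term in $M(I)$ is at least $\min\{S_i,t/(2m)\}-1>8n$. This is a contradiction.
\end{proof}

We now prove the theorem. Passing to subsequences, we may assume that $(1-\varrho)/e_N\to\beta$. Put $F(s)=s\Lambda_H(\beta/s)$ and $F(\infty)=\infty$. The function $\varphi(y)=y/V^{-1}(y)$ is nondecreasing and regularly varying with index $(2-\alpha)/(3-\alpha)$, and
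\begin{equation}\label{ratio}
\frac{q_{m,n}}{e_N}=\frac Nn\cdot\frac{\varphi(n^2/m)}{\varphi(N)} .
\end{equation}
Let $m/N\to a$ and $n/N\to b$, where $a,b\in(0,\infty)$. Theorem \ref{t1} applies, because $V(n)/n\to\infty$ when $c_s^2=\infty$. With \eqref{ratio} it gives
\begin{equation}\label{ab}
\frac{p_{m,n}}{e_N}\to F\big((a^{2-\alpha}b^{\alpha-1})^{-1/(3-\alpha)}\big).
\end{equation}
Define
\[
s(x)=\big[(x/\kappa)^{2-\alpha}(1-x)^{\alpha-1}\big]^{-1/(3-\alpha)},\qquad0\le x\le1 .
\]
This is a continuous function with values in $(0,\infty]$. Its minimum $s_*$ is attained only at $x=2-\alpha$. By \eqref{ab} and the continuity of $F$,
\begin{equation}\label{best}
\limsup_{N\to\infty}p_N^*/e_N\le\inf_{0<x<1}F(s(x))=F(s_*).
\end{equation}

Next let $n=\lfloor N-\kappa m\rfloor$, and suppose that $\kappa m/N\to x$ along a subsequence. We claim that, unless $x=0$ and $\alpha=2$,
\begin{equation}\label{any}
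\liminf p_{m,n}/e_N\ge F(s(x)).
\end{equation}

For $0<x<1$ this is \eqref{ab}. For $x=1$ and $b>0$, Lemma \ref{lup} gives $p_{m,n}\ge p_{m,\lfloor bN\rfloor}$ for large $N$. Apply \eqref{ab} with $a=1/\kappa$, and let $b\to0$.

For $x=0$ and $\alpha<2$ we must show that $p_{m,n}/e_N\to\infty$. Since $(\alpha-1)(3-\alpha)<1$, we can choose
\[
\alpha-1<\theta<1/(3-\alpha).
\]
Then $n\sim N$ and $e_N=o(n^{-\theta})$. Along the terms with $m\le n^\theta$, the claim follows from Lemma \ref{lfew}. Along the terms with $m>n^\theta$, we have $mV(n)/n^2\ge n^{\theta+1-\alpha+o(1)}\to\infty$. Also $n^2/(mN)\to\infty$ and $\varphi$ has positive index, so $q_{m,n}/e_N\to\infty$ by \eqref{ratio}. Hence $(1-\varrho)/q_{m,n}\to0$, and Theorem \ref{t1} gives $p_{m,n}\sim\Lambda_H(0)q_{m,n}$. This proves \eqref{any}.

Let $x$ be a limit point of $\kappa m_N/N$. In the excluded case we already have $x=2-\alpha$. In all other cases \eqref{best} and \eqref{any} give $F(s(x))\le F(s_*)$. By Lemma \ref{lLambda} the function $F$ is strictly increasing, so $x=2-\alpha$. This proves \eqref{split}. For $\alpha<2$, the same two inequalities give \eqref{value}, and the proof of Theorem \ref{t2} is complete.

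It remains to verify \eqref{extremes}. The first inequality is Lemma \ref{lfew} with $m=1$ and $\theta\downarrow\alpha-1$. For the second, use $p_{N,0}\ge p_{N,n}$ with $n=\lfloor N^{1/2+\varepsilon}\rfloor$, apply \eqref{main} and \eqref{pareto}, and let $\varepsilon\downarrow0$.

\section{\bf Numerical example}

\noindent Let $\varrho=1$, $\kappa=1$ and $1<\alpha<2$, and suppose that a proportion $x\in(0,1)$ of the places are servers. By \eqref{ab} and \eqref{value}, the ratio of the loss probability to its minimum tends to
\[
\Big[\Big(\frac{2-\alpha}x\Big)^{2-\alpha}\Big(\frac{\alpha-1}{1-x}\Big)^{\alpha-1}\Big]^{1/(3-\alpha)} .
\]
The constant $\Lambda_H(0)$ has cancelled. Table 1 gives values of this limit. They are computed from the formula, not by simulation, and say nothing about the speed of convergence.

\begin{table}[h]
\begin{center}
\begin{tabular}{c||c|c|c}\hline
$x$ & $\alpha=1.25$ & $\alpha=1.5$ & $\alpha=1.75$\\ \hline
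0.01 & 5.23 & 2.93 & 1.61\\
0.10 & 1.97 & 1.41 & 1.08\\
0.25 & 1.37 & 1.10 & 1.00\\
0.50 & 1.08 & 1.00 & 1.11\\
0.75 & 1.00 & 1.10 & 1.55\\
0.90 & 1.05 & 1.41 & 2.59\\ \hline
\end{tabular}
\medskip
\caption{Limiting ratio of the loss probability to its minimum}
\end{center}
\end{table}

The minimum is rather flat. For each of the three tails, an equal division of the places is asymptotically within 12 percent of the optimum. By contrast, \eqref{any} shows that the ratio tends to infinity for every design with $m=o(N)$.

\section*{\bf APPENDIX}

\noindent We state here the classical results used in the proofs.

\medskip\noindent
{\bf Theorem A1.} (See \cite{DV}, Chapters 3 and 4, and \cite{Bi}, Section 14.) \emph{Let $R_1$ be a stationary renewal process with positive spacings $S_i$ of mean 1, and let $\Gamma(y)=\sum_{j\ge0}\PP\{S_1+\dots+S_j\le y\}$. Then $\Gamma(y)\sim y$, and}
\begin{align*}
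\Var R_1(x)+x&=2\int_0^x[\Gamma(y)-y]\,dy\\
&=2\int_0^x\Gamma(x-y)\,\E(S-y)^+\,dy .
\end{align*}
\emph{If the spacings have finite variance $\sigma^2$, then $(R_1(vx)-vx)/\sqrt x$ converges weakly, as $x\to\infty$, to $\sigma B_{1/2}(v)$ on compact intervals.}

\smallskip
The second form of the variance follows from the first and the identity $(G*\Gamma)(y)=\E R_1(y)=y$.

\medskip\noindent
{\bf Theorem A2.} (Hall and Heyde \cite{HH}, Corollary 3.1, with the Cram\'er--Wold device.) \emph{Consider an array whose rows are square integrable martingale differences $\Delta_i$ in $\mathbb R^d$, with almost surely finitely many nonzero terms in each row. Suppose that $\sum_i\E[\Delta_i\Delta_i^{\top}\mid\mathcal F_{i-1}]$ converges in probability to a constant matrix $\Sigma$, and that $\sum_i\E[|\Delta_i|^2\mathbf 1\{|\Delta_i|>\varepsilon\}\mid\mathcal F_{i-1}]\to0$ in probability for every $\varepsilon>0$. Then $\sum_i\Delta_i$ converges in law to the centered normal distribution with covariance $\Sigma$.}

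\medskip\noindent
{\bf Theorem A3.} (The Efron--Stein inequality; see \cite{BLM}, Theorem 3.1.) \emph{If $z_1,\dots,z_\nu$ are independent and square integrable, and $\Psi$ is 1-Lipschitz in each argument, then $\Var\Psi(z_1,\dots,z_\nu)\le\sum_j\Var z_j$.}

\begin{thebibliography}{99}

\bibitem{Ab} V. M. Abramov, Asymptotic analysis of loss probabilities in $GI/M/m/n$ queueing systems as $n$ increases to infinity, \emph{Quality Technology and Quantitative Management} 4 (2007); arXiv:math/0505127.

\bibitem{Bi} P. Billingsley, \emph{Convergence of Probability Measures}, 2nd ed., Wiley, 1999.

\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.

\bibitem{DV} D. J. Daley and D. Vere-Jones, \emph{An Introduction to the Theory of Point Processes}, Vol. I, 2nd ed., Springer, 2003.

\bibitem{Fe} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed., Wiley, 1971.

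\bibitem{FK} S. Foss and D. Korshunov, On large delays in multi-server queues with heavy tails, \emph{Math. Oper. Res.} 37 (2012); arXiv:1104.3192.

\bibitem{GK} R. Gaigalas and I. Kaj, Convergence of scaled renewal processes and a packet arrival model, \emph{Bernoulli} 9 (2003), 671--703.

\bibitem{GG} D. Gamarnik and D. A. Goldberg, Steady-state $GI/G/n$ queue in the Halfin--Whitt regime, \emph{Ann. Appl. Probab.} 23 (2013), 2382--2419.

\bibitem{GL} R. Ghomrasni and R. \L ochowski, The play operator, the truncated variation and the generalisation of the Jordan decomposition, arXiv:1311.6405.

\bibitem{HH} P. Hall and C. C. Heyde, \emph{Martingale Limit Theory and Its Application}, Academic Press, 1980.

\bibitem{LG} Y. Li and D. A. Goldberg, Heavy-tailed queues in the Halfin--Whitt regime, arXiv:1707.07775.

\bibitem{Mi} T. Mikosch, S. Resnick, H. Rootz\'en and A. Stegeman, Is network traffic approximated by stable L\'evy motion or fractional Brownian motion? \emph{Ann. Appl. Probab.} 12 (2002), 23--68.

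\bibitem{No} I. Norros, A storage model with self-similar input, \emph{Queueing Systems} 16 (1994), 387--396.

\bibitem{Pi} J. Picard, A tree approach to $p$-variation and to integration, \emph{Ann. Probab.} 36 (2008), 2235--2279.

\bibitem{Ps} K. Psounis, P. Molinero-Fern\'andez, B. Prabhakar and F. Papadopoulos, Systems with multiple servers under heavy-tailed workloads, \emph{Performance Evaluation} 62 (2005), 456--474.

\bibitem{Re} J. Reed, The $G/GI/N$ queue in the Halfin--Whitt regime, \emph{Ann. Appl. Probab.} 19 (2009), 2211--2269.

\bibitem{So} D. Sonderman, Comparing multi-server queues with finite waiting rooms, I: Same number of servers, \emph{Adv. Appl. Probab.} 11 (1979), 439--447.

\bibitem{St} S. Stidham, On the optimality of single-server queuing systems, \emph{Oper. Res.} 18 (1970), 708--732.

\bibitem{W4} W. Whitt, A diffusion approximation for the $G/GI/n/m$ queue, \emph{Oper. Res.} 52 (2004), 922--941.

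\bibitem{W5} W. Whitt, Heavy-traffic limits for the $G/H_2^*/n/m$ queue, \emph{Math. Oper. Res.} 30 (2005), 1--27.

\bibitem{Wi} A. Wierman, T. Osogami, M. Harchol-Balter and A. Scheller-Wolf, How many servers are best in a dual-priority $M/PH/k$ system? \emph{Performance Evaluation} 63 (2006), 1253--1272.

\end{thebibliography}

\end{document}
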